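# A CUBE-ROOT INTERIOR POINT METHOD FOR SEMIDEFINITE OPTIMIZATION WHEN A SMALL FRACTION OF THE DUAL EIGENVALUES MAY BE NEGATIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best iteration bounds of kernel-based interior-point methods for semidefinite optimization with $n\times n$ matrices grow like $\sqrt n$. We show that the exponent drops from $1/2$ to $1/3$ once a fixed fraction of the eigenvalues of the dual slack may be negative. The result holds for every problem with a given strictly feasible primal-dual point. For $1\le k\le n$, our deterministic large-update method solves $O\big((n^2/k)^{1/3}L^{4/3}\log^{8/3}(nL)\big)$ Newton systems, where $L=O(\log\frac n\varepsilon)$ for the usual centered start. It returns a feasible primal matrix and a dual vector whose objective is at least the optimal value minus $\varepsilon$ and whose slack has at most $k$ nonpositive eigenvalues. If the primal cone constraint is relaxed in the same way, the number of systems depends only on $n/k$ and $L$. We also obtain cube-root bounds for learning halfspaces and, with no constraint violated, for linear programs that have a sufficiently sparse optimal solution.

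**Keywords.** Complexity analysis; Interior point methods; Kernel function; Low-rank relaxation; Semidefinite optimization.

**2020 MSC.** 90C22, 90C51.

## 1. Introduction

Interior point methods (IPMs) are the standard tool for solving linear optimization (LO) and semidefinite optimization (SDO) problems to high accuracy. Their cost is governed by the number of Newton systems solved. Nesterov and Nemirovskii [17] proved that $O(\sqrt n\log\frac n\varepsilon)$ systems suffice for SDO with matrices of order $n$. Observed counts grow far more slowly with $n$, and it is natural to ask which part of the task is responsible for the factor $\sqrt n$.

Kernel functions were introduced to improve the analysis of large-update methods. Peng et al. [19] lowered the bound for these methods from $O(n\log\frac n\varepsilon)$ to $O(\sqrt n\log n\log\frac n\varepsilon)$. Bai et al. [3] enlarged the class of admissible kernels, and Wang et al. [24] carried their approach over to SDO. Recently, Wu and Zhang [25] attained the same bound for SDO with the hyperbolic barrier term $\coth^p t$. Their experiments use the fixed step size $0.5$ and show only a weak dependence on $n$, although their analysis does not guarantee positive definiteness for such a step. None of these results goes below $\sqrt n$.

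Smaller bounds are known in three situations. If the number $m$ of equations is small, then $\sqrt m$ iterations suffice up to logarithms, as shown by Lee and Sidford [13] for LO and by Song and Zhang [20] for SDO. If a polynomial dependence on $1/\varepsilon$ is accepted, the exponent $1/3$ is available for undirected flows and for $\ell_1$ and $\ell_\infty$ regression [6, 7, 11]. Finally, for unit-capacity flows, IPMs that modify costs or weights along the way reach exponents down to $1/3$ [1, 9]. We know of no earlier bound below $\sqrt{\min\{m,n\}}$ by a polynomial factor for general LO or SDO at high accuracy, even when one percent of the dual constraints may be violated.

Motivated by the fixed steps in [25], we ask what can be gained by giving up positivity on a subspace of dimension $k$. We construct a large-update method that solves
$$O\Big((n^2/k)^{1/3}L^{4/3}\log^{8/3}(nL)\Big)$$
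Newton systems from any strictly feasible primal-dual start (Theorem 3.7). Here $L$ is the logarithmic factor (2.1). The method returns an $\varepsilon$-solution of the problem in which the cost matrix $C$ is replaced by $C+F$, with $F\succeq0$ and $\operatorname{rank}F\le k$. In particular, its dual objective is at least the *original* optimal value minus $\varepsilon$, and the *original* dual slack has at most $k$ nonpositive eigenvalues.

For $k=n/100$, and up to powers of $L$ and $\log n$, the bounds compare as follows.

| Cone constraints relaxed in $k$ dimensions | Newton systems | Source |
|---|---|---|
| none | $n^{1/2}$ | [17, 19, 25] |
| dual only | $n^{1/3}$ | Theorem 3.7 |
| primal and dual | $1$ | Theorem 4.1 |

In scenario optimization [5] and in learning, a small fraction of violated constraints is part of the problem statement. For a fixed error rate, we learn a halfspace with margin $\beta$ in $R^d$ with $d^{1/3}\operatorname{polylog}(d/\beta)$ Newton systems. The standard IPM bound has $d^{1/2}$ in place of $d^{1/3}$, and the parallel method of Long and Servedio [14] depends polynomially on $1/\beta$. For LO with an optimal solution having at most $r$ nonzeros, we find a feasible $\varepsilon$-optimal point of the unrelaxed problem with $\tilde O(n^{1/3}r^{4/3}L^{4/3})$ systems. Our task differs from that of Matoušek [15], who optimizes over the choice of violated constraints.

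The proof has two parts. First, we give the growth term of the kernel a small weight $\eta$. This keeps the target of a large update within Frobenius distance $O(\sqrt{n/\eta})$, and the resulting dual infeasibility can be repaired by a matrix of rank $O(\eta n)$. Second, we reach the target by accelerated proximal Newton steps, whose number grows like the distance to the power $2/3$.

That acceleration is due to Carmon et al. [6]. We use the constant-parameter form of Doikov [10], which builds on accelerated proximal methods [12], and prove the version we need. Its matrix form rests on a third-derivative bound of the type introduced by Bach [2], which we obtain from Stahl's theorem [21]. Exponential penalties are classical [22].

Finally, we fix the notation. $S^n$ is the space of symmetric matrices of order $n\ge2$, with $\langle A,B\rangle=\operatorname{tr}(AB)$ and Frobenius norm $\|\cdot\|$. We put $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$. Scalar functions act on matrices through their eigenvalues, so $Y=Y^+-Y^-$. Logarithms are natural, and $\tilde O$ hides powers of $\log(nL)$. As in [25], we use exact real arithmetic and exact spectral decompositions.

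## 2. Preliminaries

### 2.1. The problem and its relaxation

We consider
$$(P)\quad\min\{\langle C,X\rangle:\mathcal AX=b,\ X\succeq0\},\qquad (D)\quad\max\{b^Ty:\mathcal A^*y+S=C,\ S\succeq0\},$$
where $\mathcal AX=(\langle A_i,X\rangle)_{i=1}^m$ and the $A_i\in S^n$ are linearly independent. A strictly feasible triple $(X^0,y^0,S^0)$ is given, and $v^*$ denotes the common optimal value.

For $X,S\succ0$, let
$$\mu=\frac{\langle X,S\rangle}{n},\qquad \omega=\sqrt{\frac{\lambda_{\min}(XS)}{\mu}}\in(0,1].$$
Write $\mu^0,\omega^0$ for the initial values. For $0<\varepsilon\le n\mu^0$, define
$$L=1+\log\frac1{\omega^0}+\log\frac{n\mu^0}{\varepsilon}.\tag{2.1}$$

**Definition 2.1.** A triple $(X,y,F)$ is a *$k$-relaxed $\varepsilon$-solution* if $F\succeq0$, $\operatorname{rank}F\le k$, and
$$\mathcal AX=b,\qquad X\succ0,\qquad S:=C+F-\mathcal A^*y\succ0,\qquad\langle X,S\rangle\le\varepsilon.$$

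**Lemma 2.2.** *For such a triple, $C-\mathcal A^*y$ has at most $k$ nonpositive eigenvalues, and*
$$v^*\le\langle C,X\rangle\le b^Ty+\varepsilon.$$

*Proof.* The matrix $C-\mathcal A^*y$ is positive definite on $\ker F$, which has codimension at most $k$. Moreover, $X$ is feasible, $\langle F,X\rangle\ge0$, and $\langle X,S\rangle=\langle C,X\rangle+\langle F,X\rangle-b^Ty$. $\square$

The definition limits the number of negative eigenvalues, not their size. Also, $b^Ty$ may exceed $v^*$, so $X$ need not be nearly optimal for $(P)$.

If the data and the start have a common block-diagonal structure, everything below can be carried out within that structure. Diagonal matrices give LO, where $k$ bounds the number of violated dual inequalities.

### 2.2. Scaling and Newton systems

For $X,S\succ0$, let $P\succ0$ be the Nesterov–Todd (NT) scaling [18], and put
$$V=\frac{PXP}{\sqrt\mu}=\frac{P^{-1}SP^{-1}}{\sqrt\mu},\qquad\bar A_i=\frac{P^{-1}A_iP^{-1}}{\sqrt\mu}.$$
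Then $\|V\|^2=n$ and $\lambda_{\min}(V)=\omega$. Let $\Pi$ be the orthogonal projection onto $\ker\bar{\mathcal A}$, and let $\mathcal M=V+\ker\bar{\mathcal A}$.

A *Newton system* is a system
$$\bar{\mathcal A}D_X=0,\qquad\bar{\mathcal A}^*\Delta y+D_S=0,\qquad\mathcal H(D_X)+D_S=B,\tag{2.2}$$
where, in a known orthonormal basis, $\mathcal H$ multiplies entry $(i,j)$ by a known number $h_{ij}=h_{ji}>0$.

If $\mathcal H$ is the identity, then (2.2) is the NT system used in [25], and $D_X=\Pi B$. In general, (2.2) reduces to one positive definite system of order $m$ and costs $O(mn^3+m^2n^2)$ operations, as in the NT case. For LO it is the usual diagonally weighted least-squares system.

### 2.3. The kernel function and its properties

The barrier term in [25] satisfies
$$\coth^pt=\exp\Big(2p\sum_{j\text{ odd}}\frac{e^{-2jt}}{j}\Big),\qquad t>0,$$
so it is a positive combination of exponentials. We retain this property but use only two exponentials, which removes the pole. For $0<\eta\le2^{-15}$, define on the whole real line
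$$\psi(t)=\frac\eta2t^2+e^{-t}+\frac1pe^{-pt},\qquad p=16\log(64n).\tag{2.3}$$
We call $\psi$ a kernel, although it is not one in the strict sense of [3].

Write $\psi'(t)=\eta t-g(t)$, so that $g(t)=e^{-t}+e^{-pt}$. Since $e^{-t}\ge1-t$, $tg(t)\le(1+1/p)/e$ and $p>66$, we have
$$g(t)\ge0,\qquad t^++g(t)\ge1,\qquad tg(t)\le\frac38\qquad(t\in R).\tag{2.4}$$

Our inner iterations minimize, over $\mathcal M$, the function
$$f(Y)=\langle V,Y\rangle+\operatorname{tr}\psi(Y).\tag{2.5}$$
Its gradient in $S^n$ is $\nabla f(Y)=V+\psi'(Y)$. In an eigenbasis of $Y$, its Hessian multiplies entry $(i,j)$ by the divided difference of $\psi'$ at $\lambda_i(Y),\lambda_j(Y)$; see [4, Chapter V]. Thus $f$ is $\eta$-strongly convex. Let $Y^*$ be its minimizer on $\mathcal M$, and let $f^*=f(Y^*)$.

**Lemma 2.3.** *We have $f(V)\le3n$ and, for all $Y\in S^n$,*
$$f(Y)\ge-\frac n2+\frac\eta2\|Y\|^2+\frac1p\operatorname{tr}e^{-pY}.\tag{2.6}$$
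*If $f(Y)\le7n/2$, then $\eta\|Y\|^2\le8n$, $Y\succeq-\frac18I$, and $\nabla^2f(Y)$ has operator norm at most $5p^2n$.*

*Proof.* Since $V\succ0$ and $\|V\|^2=n$, we have $f(V)\le n+\eta n/2+n+n/p\le3n$. Also,
$$\langle V,Y\rangle\ge-\langle V,Y^-\rangle\ge-\frac n2-\frac12\|Y^-\|^2.$$
Together with $e^{-t}\ge(t^-)^2/2$, this gives (2.6).

If $f(Y)\le7n/2$, then (2.6) gives $\eta\|Y\|^2\le8n$ and $e^{-pt}\le4pn$ for every $t\ge\lambda_{\min}(Y)$. Since
$$\log(4pn)=\log(64n)+\log(p/16)\le p/8,$$
every such $t$ is at least $-1/8$. For these $t$, we have $\psi''(t)\le3+4p^2n\le5p^2n$, which bounds the divided differences. $\square$

**Lemma 2.4.** [21] *Let $A,B\in S^n$ and $B\succeq0$. There is a finite nonnegative measure $\nu$, supported in $[\lambda_{\min}(B),\lambda_{\max}(B)]$, such that*
$$\operatorname{tr}e^{A-sB}=\int e^{-sx}\,d\nu(x)\qquad(s\ge0).$$

**Lemma 2.5.** *For all $Y,H\in S^n$,*
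$$|D^3f(Y)[H,H,H]|\le p\|H\|\,D^2f(Y)[H,H].$$

*Proof.* Let $q\in\{1,p\}$. Apply Lemma 2.4 with $A=-qY$ and $B=q(H+\|H\|I)$, and shift the measure by $-q\|H\|$. This gives
$$\varphi(s):=\operatorname{tr}e^{-q(Y+sH)}=\int e^{-sx}\,d\nu(x)\qquad(s\ge0)$$
with a nonnegative measure supported in $[-q\|H\|,q\|H\|]$. Hence $|\varphi'''(0)|\le q\|H\|\varphi''(0)$. The remaining terms of $f$ are convex and have zero third derivative. $\square$

A convex function $h$ on an affine space is *self-concordant* if $|D^3h[H,H,H]|\le2(D^2h[H,H])^{3/2}$. Its *Newton decrement* $\delta$ at a point is the norm of its gradient with respect to the inverse Hessian, both taken within the affine space.

**Lemma 2.6.** [16, Section 4.1] *Let $h$ be self-concordant and strongly convex, with decrement $\delta\le1/2$ at $Y$. Then $h(Y)-\min h\le\delta^2$. After a full Newton step, the decrement is at most $(\delta/(1-\delta))^2$.*

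## 3. The algorithm and its complexity

In this section, we describe the outer iteration, then the inner iterations, and finally combine their bounds. The inner iterations must deliver a matrix of the following kind.

**Definition 3.1.** Let $Y\in\mathcal M$ and $E=\Pi\nabla f(Y)$. We call $Y$ *acceptable* if
$$\eta\|Y\|^2\le8n,\qquad\|E\|\le2\eta\sqrt n,$$
and at least one of the following holds:

(a) $Y\succeq-\frac18I$;

(b) $\|Y^-\|^2\le8\eta n$.

The main method always achieves (a). Alternative (b) is used only in Section 4.1.

**Algorithm 3.2.** *(Large-update method with low-rank relaxation)*

**Input:** a strictly feasible $(X^0,y^0,S^0)$, an accuracy $\varepsilon$, and a real number $k\in[1,n]$.

Set $(X,y,S):=(X^0,y^0,S^0)$, $F_X:=F_S:=0$, and $\eta:=k/(2^{15}nL)$.

**While** $\langle X,S\rangle>\varepsilon$ **do:**

1. Compute $\mu,P,V$, and set $\alpha:=\min\{\lambda_{\min}(V),1/8\}$.
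2. *(Inner iterations)* Find an acceptable $Y$.
3. Solve the NT system with $B=-\nabla f(Y)$. Set
$$E:=-D_X,\qquad T:=V+D_S,\qquad G:=\eta Y-E.$$
4. Set $R_X:=(-Y-\frac18I)^+$, $R_S:=(G-\frac18I)^+$, and
$$\bar X:=(1-\alpha)V+\alpha(Y+R_X),\qquad\bar S:=(1-\alpha)V+\alpha(T+R_S).$$
5. Update
$$X:=\sqrt\mu P^{-1}\bar XP^{-1},\qquad S:=\sqrt\mu P\bar SP,\qquad y:=y+\alpha\Delta y,$$
$$F_X:=F_X+\alpha\sqrt\mu P^{-1}R_XP^{-1},\qquad F_S:=F_S+\alpha\sqrt\mu PR_SP.$$

Step 3 gives $E=\Pi\nabla f(Y)$ and
$$T=g(Y)-G,\qquad\langle Y-V,T-V\rangle=0.\tag{3.1}$$
The updates preserve
$$\mathcal A(X-F_X)=b,\qquad\mathcal A^*y+S=C+F_S,\qquad F_X,F_S\succeq0.\tag{3.2}$$
Under alternative (a), we have $R_X=0$.

### 3.1. The outer iteration

The next two lemmas use only the properties (2.4) of $g$.

**Lemma 3.3.** *If $Y$ is acceptable, then:*

*(i) $R_X$ and $R_S$ have rank at most $576\eta n$;*

*(ii) $\bar X,\bar S\succ0$ and $\lambda_{\min}(\bar X\bar S)\ge\frac{21}{16}\alpha^2$;*

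*(iii) $\langle\bar X,\bar S\rangle\le(1-\alpha/2)n$.*

*Proof.* (i) We have
$$\|G\|\le\eta\|Y\|+\|E\|\le\sqrt{8\eta n}+2\eta\sqrt n\le3\sqrt{\eta n}.\tag{3.3}$$
A symmetric matrix $M$ has at most $64\|M\|^2$ eigenvalues above $1/8$. Hence $\operatorname{rank}R_S\le576\eta n$. Under (a), $R_X=0$. Under (b), $\operatorname{rank}R_X\le64\|Y^-\|^2\le512\eta n$. In both cases,
$$0\preceq R_X\preceq Y^-,\qquad\|R_X\|\le3\sqrt{\eta n}.\tag{3.4}$$

(ii) The definitions and (3.1) give
$$Y+R_X\succeq Y^+-\tfrac18I,\qquad T+R_S\succeq g(Y)-\tfrac18I.$$
Since $(1-\alpha)V\succeq\frac78\alpha I$, it follows that
$$\bar X\succeq\alpha\big(\tfrac34I+Y^+\big),\qquad\bar S\succeq\alpha\big(\tfrac34I+g(Y)\big).$$
The smallest eigenvalue of a product of two positive definite matrices is monotone in each factor. The two lower bounds commute, and (2.4) gives
$$\big(\tfrac34+t^+\big)\big(\tfrac34+g(t)\big)\ge\tfrac9{16}+\tfrac34=\tfrac{21}{16}.$$

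(iii) By the orthogonality in (3.1), we have $\langle\bar X,\bar S\rangle=(1-\alpha)n+\alpha\Gamma$, where
$$\Gamma=\langle Y,T\rangle+\langle(1-\alpha)V+\alpha Y,R_S\rangle+\langle R_X,\bar S\rangle.$$
The first term satisfies
$$\langle Y,T\rangle\le\langle Y,g(Y)\rangle-\eta\|Y\|^2+\|Y\|\|E\|.$$
Since $\|R_S\|\le\|G\|$, (3.3) bounds the second term by
$$(\sqrt n+\|Y\|)\|G\|\le3\sqrt\eta\,n+\eta\|Y\|^2+\|Y\|\|E\|.$$

For the third term, write
$$\bar S=\alpha g(Y)+\big[(1-\alpha)V+\alpha(R_S-G)\big].$$
The bracket has norm at most $\sqrt n$, because $\|R_S-G\|\le\|G\|\le\sqrt n$. By (3.4) and $g(Y)\succeq0$,
$$\langle R_X,\bar S\rangle\le\langle Y^-,g(Y)\rangle+3\sqrt\eta\,n.$$

When these three estimates are added, the terms $\eta\|Y\|^2$ cancel. Since $\|Y\|\|E\|\le6\sqrt\eta\,n$ and $\eta\le2^{-15}$, we obtain
$$\Gamma\le\langle Y^+,g(Y)\rangle+18\sqrt\eta\,n\le\frac38n+\frac1{10}n<\frac n2.\qquad\square$$

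**Lemma 3.4.** *Algorithm 3.2 stops after at most $16L$ outer iterations. At termination, $X,S\succ0$, and $F_X,F_S$ have rank at most $k$.*

*Proof.* By Lemma 3.3, the iterates remain positive definite, the gap $\langle X,S\rangle$ decreases, and the next value of $\omega$ is at least $\sqrt{21/16}\,\alpha\ge e^{1/8}\alpha$. After at most $\lceil8\log(1/\omega^0)\rceil$ iterations, the step size therefore equals $1/8$ and stays there.

Each later iteration multiplies the gap by at most $15/16$, so $\lceil16\log(n\mu^0/\varepsilon)\rceil$ further iterations suffice. The total is at most $16L$. Each accumulated rank is at most $16L\cdot576\eta n\le k$. $\square$

### 3.2. The inner iterations

For $Z\in\mathcal M$ and $s>0$, consider on $\mathcal M$ the proximal function
$$h_s(Y)=\frac{p^2}4\Big(sf(Y)+\frac12\|Y-Z\|^2\Big).$$
Since $D^2h_s[H,H]\ge p^2\|H\|^2/4$, Lemma 2.5 gives
$$|D^3h_s[H,H,H]|\le p\|H\|D^2h_s[H,H]\le2\big(D^2h_s[H,H]\big)^{3/2}.$$
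Thus $h_s$ is self-concordant. A Newton step for $h_s$ requires one system (2.2), with $\mathcal H=\mathrm{id}+s\nabla^2f(Y)$.

For $\bar s>0$ and $0<\xi<1$, define the procedure $\mathrm{PROX}(Z,\bar s,\xi)$ as follows. All its Newton steps are full steps.

1. Set $Y:=Z$ and $s:=\min\{\bar s,\ [2p(1+\|\nabla f(Z)\|)]^{-1}\}$. Take one Newton step for $h_s$.
2. While $s<\bar s$, set
$$\sigma:=\frac1{4(1+p\|Y-Z\|)},\qquad s:=\min\{\bar s,(1+\sigma)s\},$$
and take one Newton step for $h_s$.
3. Take $\lceil\log(1/\xi)\rceil$ more Newton steps and return the result $\hat Y$.

**Lemma 3.5.** *The output satisfies $h_{\bar s}(\hat Y)-\min h_{\bar s}\le\xi^2$. With $u=p\|\hat Y-Z\|$, the number of Newton steps is*
$$O\Big((1+u)\log\big(2+\bar sp(1+\|\nabla f(Z)\|)\big)+\log\frac1\xi\Big).$$

*Proof.* The initial decrement is at most $\frac p2s\|\nabla f(Z)\|\le\frac14$. By Lemma 2.6, the first step reduces it to at most $1/9$.

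Suppose that the decrement is at most $1/9$ and that $s$ is replaced by $s'=(1+\sigma')s$, where $0<\sigma'\le\sigma$. Then
$$\nabla h_{s'}=(1+\sigma')\nabla h_s-\sigma'\frac{p^2}4(Y-Z),\qquad\nabla^2h_{s'}\succeq\nabla^2h_s\succeq\frac{p^2}4\,\mathrm{id}.$$
The new decrement is therefore at most
$$\frac{1+\sigma}9+\frac{\sigma p}2\|Y-Z\|\le\frac19+\frac18<\frac14,$$
and one Newton step restores the bound $1/9$. In part 3, each step multiplies the decrement by at most $9/64<1/e$. The final decrement is at most $\xi$, which proves the first assertion.

Let $Y(s)$ minimize $h_s$. When the decrement is at most $1/9$, Lemma 2.6 and strong convexity give $p\|Y-Y(s)\|\le1/3$. Moreover, $\|Y(s)-Z\|$ is nondecreasing in $s$. This follows by adding the optimality inequalities of $f+\|\cdot-Z\|^2/(2s)$ at two values of $s$.

Throughout part 2 we thus have $p\|Y-Z\|\le u+2/3$, and hence $\sigma\ge1/(8(1+u))$. The count now follows from the initial value of $s$. $\square$

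We accelerate this procedure as follows. Put
$$\rho=\sqrt{\frac{8n}\eta},\qquad\gamma=(p\rho)^{-2/3},\qquad\zeta=\frac{\eta^3}{16p^4n},\qquad K=\Big\lceil\frac1\gamma\log\frac{16n}\zeta\Big\rceil,$$
and let $a_j=\eta^{-1}(1-\gamma)^{-j}$. Note that $\gamma<1/2$. Starting from $Y_0=U_0=V$, compute, for $j=0,\dots,K-1$,
$$\begin{aligned}
Z_j&=(1-\gamma)Y_j+\gamma U_j,\\
Y_{j+1}&=\mathrm{PROX}(Z_j,\ \gamma^2a_{j+1},\ \gamma/K),\\
U_{j+1}&=U_j+\gamma^{-1}(Y_{j+1}-Z_j).
\end{aligned}\tag{3.5}$$
All these matrices lie in $\mathcal M$.

**Lemma 3.6.** *The matrix $Y_K$ is acceptable and satisfies alternative (a). With $\ell=\log(n/\eta)$, it is computed with $O\big((n/\eta)^{1/3}\ell^{8/3}\big)$ Newton systems.*

*Proof.* We first prove convergence. For $U\in\mathcal M$, let
$$\phi_j(U)=a_{j+1}f\big((1-\gamma)Y_j+\gamma U\big)+\frac12\|U-U_j\|^2.$$
This function is $1$-strongly convex. Let $\hat U$ be its minimizer. Under the substitution $Y=(1-\gamma)Y_j+\gamma U$, it equals $4(p\gamma)^{-2}$ times the function minimized by PROX, and $U_{j+1}$ corresponds to $Y_{j+1}$. Lemma 3.5 gives
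$$\phi_j(U_{j+1})-\phi_j(\hat U)\le\frac4{p^2K^2}\le\frac1{2K^2},\qquad\|U_{j+1}-\hat U\|\le\frac1K.\tag{3.6}$$

Strong convexity of $\phi_j$ and convexity of $f$ yield
$$\phi_j(\hat U)+\frac12\|\hat U-Y^*\|^2\le\phi_j(Y^*)\le a_jf(Y_j)+(a_{j+1}-a_j)f^*+\frac12\|U_j-Y^*\|^2.$$
Combining this with (3.6), we obtain
$$\begin{aligned}
&2a_{j+1}\big(f(Y_{j+1})-f^*\big)+\|U_{j+1}-U_j\|^2+\|\hat U-Y^*\|^2\\
&\qquad\le2a_j\big(f(Y_j)-f^*\big)+\|U_j-Y^*\|^2+K^{-2}.
\end{aligned}\tag{3.7}$$

Define $r_j\ge0$ by
$$r_j^2=2a_j\big(f(Y_j)-f^*\big)+\|U_j-Y^*\|^2+\sum_{i<j}\|U_{i+1}-U_i\|^2.$$
By (3.6), (3.7) and the triangle inequality,
$$r_{j+1}\le\sqrt{r_j^2+K^{-2}}+\frac1K\le r_j+\frac2K.$$
Lemma 2.3 gives $f(V)-f^*\le4n$. Hence, by strong convexity, $r_0^2\le4(f(V)-f^*)/\eta\le2\rho^2$. It follows that $r_j\le\sqrt2\rho+2\le2\rho$ for all $j\le K$.

Put $u_j=p\|Y_{j+1}-Z_j\|=p\gamma\|U_{j+1}-U_j\|$. We have proved
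$$f(Y_j)-f^*\le16n(1-\gamma)^j,\qquad\sum_{j<K}u_j^2\le4p^2\gamma^2\rho^2=\frac4\gamma.\tag{3.8}$$

Next, we verify acceptability. By (3.8), $f(Y_K)\le f^*+\zeta\le7n/2$. By convexity, the last assertion of Lemma 2.3 applies on the whole segment from $Y_K$ to $Y^*$. In particular, $\eta\|Y_K\|^2\le8n$ and $Y_K\succeq-\frac18I$. Since $\Pi\nabla f(Y^*)=0$,
$$\|\Pi\nabla f(Y_K)\|\le5p^2n\|Y_K-Y^*\|\le5p^2n\sqrt{2\zeta/\eta}\le2\eta\sqrt n.$$

It remains to count the systems. By (3.8), $f(Y_{j+1})\le19n$. Thus (2.6) gives
$$\|Y_{j+1}\|^2\le40n/\eta,\qquad e^{-p\lambda_{\min}(Y_{j+1})}\le20pn.$$
Since $\|Z_j-Y_{j+1}\|=u_j/p$, we have $e^{-p\lambda_{\min}(Z_j)}\le20pne^{u_j}$. Using $g(t)\le1+2e^{-pt}$, we obtain
$$\|\nabla f(Z_j)\|\le\sqrt n+\eta\big(\sqrt{40n/\eta}+u_j\big)+\sqrt n\,\big(1+40pne^{u_j}\big).$$
Therefore $\log(1+\|\nabla f(Z_j)\|)=O(\ell+u_j)$.

Each of $p$, $\gamma K$, $\log a_K$ and $\log(K/\gamma)$ is $O(\ell)$. By Lemma 3.5, call $j$ of PROX needs
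$$O\big((1+u_j)(\ell+u_j)\big)=O\big(\ell(1+u_j^2)\big)$$
systems. By (3.8), the total is $O(\ell(K+1/\gamma))=O(\ell^2/\gamma)$. Since $1/\gamma=2p^{2/3}(n/\eta)^{1/3}$, the lemma follows. $\square$

### 3.3. The total number of Newton systems

**Theorem 3.7.** *Let $(X^0,y^0,S^0)$ be strictly feasible, $0<\varepsilon\le n\mu^0$, and $1\le k\le n$. Algorithm 3.2, with the inner iterations (3.5), computes a $k$-relaxed $\varepsilon$-solution $(X,y,F_S)$ with*
$$O\left(\Big(\frac{n^2}k\Big)^{1/3}L^{4/3}\log^{8/3}(nL)\right)$$
*Newton systems. In particular, $X$ is feasible for $(P)$, $b^Ty\ge v^*-\varepsilon$, and $C-\mathcal A^*y$ has at most $k$ nonpositive eigenvalues.*

*Proof.* By Lemma 3.6, alternative (a) holds in every outer iteration, so $F_X=0$. By (3.2) and Lemma 3.4, the output is a $k$-relaxed $\varepsilon$-solution. Lemma 2.2 gives the last assertion.

There are at most $16L$ outer iterations. Each uses the systems counted in Lemma 3.6 and one more in step 3. Substituting $n/\eta=2^{15}n^2L/k$ gives the bound. $\square$

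Apart from these systems, the algorithm needs only a bounded number of spectral decompositions and matrix products per system. For fixed $k/n$, the bound is $\tilde O(n^{1/3}L^{4/3})$. More generally, it is $o(\sqrt nL)$ whenever $k/(\sqrt nL\log^8(nL))\to\infty$.

## 4. An extension and applications

### 4.1. Relaxing both cone constraints

If the primal cone constraint may be relaxed too, a quadratic penalty can replace the exponentials, and the dependence on the dimension disappears.

**Theorem 4.1.** *Under the assumptions of Theorem 3.7, one can compute $X,S\succ0$, $y$, and $F_X,F_S\succeq0$ of rank at most $k$ such that*
$$\mathcal A(X-F_X)=b,\qquad\mathcal A^*y+S-F_S=C,\qquad\langle X,S\rangle\le\varepsilon,$$
*with*
$$O\Big(\frac{nL^2}k\log\frac{2nL}k\Big)$$
*NT systems. These systems have at most $16L$ distinct coefficient matrices.*

*Proof.* Run Algorithm 3.2 with
$$\psi(t)=\frac\eta2t^2+\frac12\big((1-t)^+\big)^2+\frac1{2\eta}(t^-)^2.$$
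Then $g(t)=(1-t)^++t^-/\eta$ satisfies (2.4), so Lemmas 3.3 and 3.4 remain valid. As in Lemma 2.3, the function (2.5) satisfies
$$f(V)\le2n,\qquad f(Y)\ge-\frac n2+\frac\eta2\|Y\|^2+\frac1{2\eta}\|Y^-\|^2.\tag{4.1}$$

The function $f$ is $\eta$-strongly convex. Its gradient is $(2/\eta)$-Lipschitz, because a scalar Lipschitz function has the same Lipschitz constant on $S^n$ in the Frobenius norm. Nesterov's accelerated gradient method on $\mathcal M$ [16, Section 2.2], started at $V$, therefore gives
$$f(Y_j)-f^*\le2\big(1-\eta/\sqrt2\big)^j\big(f(V)-f^*\big).$$
Each step applies $\Pi$ once, which is one NT system.

After $O(\eta^{-1}\log\eta^{-1})$ steps, we have $f(Y)-f^*\le\eta^3n$. Then
$$\|\Pi\nabla f(Y)\|^2\le\frac4\eta\big(f(Y)-f^*\big)\le4\eta^2n.$$
Also, (4.1) gives $\eta\|Y\|^2\le8n$ and $\|Y^-\|^2\le8\eta n$. Thus $Y$ is acceptable under alternative (b). Lemma 3.4 and (3.2) complete the proof. $\square$

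Unlike Theorem 3.7, this result does not compare the objective with the original optimal value.

### 4.2. Linear programs with a sparse optimal solution

For these problems, the reweighting technique of Clarkson [8] removes the relaxation.

**Corollary 4.2.** *Consider $\min\{c^Tx:Ax=b,\ x\ge0\}$ with $n$ variables and a given strictly feasible primal-dual point. Suppose that some optimal solution has at most $r$ nonzeros, where $1\le r\le n/3$ is known. Then a feasible $x$ with $c^Tx\le v^*+\varepsilon$ can be computed deterministically with $\tilde O(n^{1/3}r^{4/3}L^{4/3})$ Newton systems.*

*Proof.* Start with weights $w_i=1$, and perform $J=\lceil3r\log n\rceil$ rounds.

In each round, let $W=\sum_iw_i$ and replace variable $i$ by $n_i=\lceil nw_i/W\rceil$ identical copies. The new problem has between $n$ and $2n$ variables. Splitting $x_i^0$ equally among its copies gives a strictly feasible start and increases $L$ by at most $\log n$.

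Apply Theorem 3.7 with $k=n/(3r)$, at a cost of $\tilde O((nr)^{1/3}L^{4/3})$ systems. Adding the copies gives a feasible $x$ with $c^Tx\le b^Ty+\varepsilon$. The set $Q=\{i:(c-A^Ty)_i<0\}$ satisfies $\sum_{i\in Q}n_i\le k$, so its weight is at most $W/(3r)$. Double the weights in $Q$.

Let $x^*$ be the sparse optimal solution. If $b^Ty>v^*$, then $(c-A^Ty)^Tx^*<0$, so $Q$ meets the support of $x^*$. If this happened in all $J$ rounds, some weight would be doubled at least $J/r$ times. Comparing it with the total weight would give
$$2^{J/r}\le ne^{J/(3r)},$$
which is false because $\log2-1/3>1/3$. Hence $b^Ty\le v^*$ in some round, and the best $x$ found is $\varepsilon$-optimal. $\square$

When $L$ is polylogarithmic in $n$, this improves on $\sqrt nL$ for $r\le n^{\kappa}$ with any fixed $\kappa<1/8$. No nondegeneracy assumption is needed.

### 4.3. Matrix inequalities and random constraints

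For homogeneous feasibility problems, no starting point has to be supplied.

**Corollary 4.3.** *Let $\mathcal B:R^d\to S^n$ be linear. Suppose that $\beta I\preceq\mathcal B(w^*)\preceq I$ for some $w^*$ and a known $\beta\in(0,1]$. For $1\le k\le n$, one can find $w$ such that $\mathcal B(w)$ has at most $k$ nonpositive eigenvalues, within the bound of Theorem 3.7 with $L=O(\log(n/\beta))$.*

*Proof.* After discarding dependent coordinates, assume that $\mathcal B$ is injective. Put
$$\vartheta(w)=1-\frac{\operatorname{tr}\mathcal B(w)}n,\qquad S(w)=\operatorname{diag}\big(\mathcal B(w)+\vartheta(w)I,\ 1+\vartheta(w)\big).$$
Minimizing $\operatorname{tr}S(w)=n+1+\vartheta(w)$ subject to $S(w)\succeq0$ is a problem $(D)$ of order $n+1$ for which $X^0=I$ is primal feasible. The point $w=0$ has slack $\operatorname{diag}(I,2)$, so $\omega^0\ge1/\sqrt2$.

Let $\tau=\operatorname{tr}\mathcal B(w^*)/n\in[\beta,1]$. At $w=w^*/(\tau-\beta/2)$, we have
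$$\vartheta(w)=-\frac{\beta/2}{\tau-\beta/2}\in[-1,-\beta/2],\qquad S(w)\succeq0.$$
Theorem 3.7 with $\varepsilon=\beta/4$ therefore returns a vector $w$ with $\vartheta(w)<0$ for which $\mathcal B(w)+\vartheta(w)I$ has at most $k$ nonpositive eigenvalues. The same then holds for $\mathcal B(w)$. $\square$

**Corollary 4.4.** *Fix $\theta\in(0,1)$. Let $a$ be a random vector in $R^d$, $d\ge2$, such that $\beta\le a^Tw^*\le1$ almost surely, for some $w^*$ and a known $\beta>0$. From $O(d)$ independent samples, and with $d^{1/3}\operatorname{polylog}(d/\beta)$ Newton systems, one can compute $w$ such that*
$$\Pr_a(a^Tw\le0)\le\theta$$
*with probability at least $1-\theta$ over the samples. The implied constants depend on $\theta$.*

*Proof.* Halfspaces in $R^d$ have VC dimension $d+1$. By uniform convergence [23], there is an $n=O(d)$, with $n\ge2/\theta$, for which the following holds with probability at least $1-\theta$: the frequency of every halfspace among the samples $a_1,\dots,a_n$ is within $\theta/2$ of its probability. Apply Corollary 4.3 to $\mathcal B(w)=\operatorname{diag}(a_1^Tw,\dots,a_n^Tw)$ with $k=\theta n/2$. $\square$

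Taking $a$ to be an example multiplied by its label gives the learning result stated in the introduction.

## 5. Conclusions

We have shown that, from any strictly feasible primal-dual start, $\tilde O(n^{1/3}L^{4/3})$ Newton systems suffice to reach the optimal dual value up to $\varepsilon$ while keeping all but a fixed fraction of the slack eigenvalues positive. When both cone constraints are relaxed by a fixed fraction, $O(L^2\log(2L))$ systems suffice, whatever the dimension.

These results do not improve the $\sqrt n$ bound for general SDO with full primal and dual feasibility. The constants are large, and the method has not been tested numerically. We leave open whether the factor $(n^2/k)^{1/3}$ is optimal for $k\ge\sqrt n$, and whether earlier relaxations can be reused so that $L^{4/3}$ becomes $L$.
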